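# Uncomputable Growth Rates for the PL Types of Cubical Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** We count, up to PL homeomorphism, the subcomplexes of the unit cubical grid in $\mathbb R^k$ that have dimension at most $d$ and diameter at most $D$. For $d\ge2$ and $k\ge d+3$, the logarithm of their number is asymptotic to a constant $h$ times the volume of a ball of diameter $D$. For $k\ge15d$, we show that $h$ has the same Turing degree as the PL homeomorphism problem for these polyhedra. In this range $h$ is computable for $d=2$, and is uncomputable, hence transcendental, for $d\ge4$. In the same range, counting up to homeomorphism gives a strictly smaller constant exactly when $d\ge4$.

**Keywords** Description complexity · Entropy · Homeomorphism problem · Hauptvermutung · Uncomputable number

**Mathematics Subject Classification** Primary 57Q05 · 03D35 · Secondary 05A16 · 68Q30

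A method that infers the topological type of a space from data must at least be able to name its answer. The number of bits this takes is the logarithm of the number of possible answers. Weinberger [21] estimated this description complexity for spaces in $\mathbb R^k$ that have diameter at most $D$ and no features below the unit scale. He found that the number of types is exponential in $D^k$ for manifolds of dimension at least 3, and likewise for homotopy types of 2-complexes. The base of the exponential was left undetermined. As a separate obstacle to inference, the same paper shows that several questions about polyhedra are undecidable.

We ask whether the second obstacle is visible in the first. Does the exponential have a true base, and can that base be computed? We consider the simplest polyhedra of bounded geometry, the subcomplexes of the cubical grid. In codimension at least 3 the base exists. If the dimension is at least 4, and the ambient dimension is at least fifteen times as large, then the base for PL types is an uncomputable real number. Its digits solve the PL homeomorphism problem for these polyhedra, much as the digits of Chaitin's $\Omega$ [5] solve the halting problem.

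The undecidability behind this is Markov's [15] (see [9, 11] for recent sharpenings). Geroch and Hartle [8] suggested that a sum over the topological types of 4-manifolds might define an uncomputable number. Nabutovsky and Ben-Av [17] proved that the number of triangulations of an unrecognizable manifold with at most $n$ simplices is not a computable function of $n$. From [5, 17] we take the idea that knowing a count tells one when to stop an enumeration. An uncomputable counting function can have a computable growth rate, however, so these results do not answer our question. Uncomputable entropies are known for shifts of finite type [10], where the local rules are designed to simulate a machine. Here every subcomplex is allowed, and the uncomputability comes from the equivalence relation alone.

We have to show that a single homeomorphism between two small polyhedra lowers the growth rate by a definite amount. As in Kesten's pattern theorem [12], we insert a small piece at a sparse set of places, so that the choice of places outweighs the cost. Counting types instead of configurations raises two difficulties. First, the type may forget where a piece was put, as it does for a connected summand. We handle this with Burnside's lemma. Second, an inserted piece may be indistinguishable from pieces that were already present. We handle this with a version, for homeomorphism types, of the reverse Sauer inequality of Bollobás and Radcliffe [2]. Its proof uses linear independence, in the spirit of [1].

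Section 1 contains the statements and Sect. 2 the proofs. Section 3 describes some consequences and the limits of the method.

## 1 Statement of Results

Fix integers $d\ge2$ and $k\ge d+3$. The *grid* is the cubical complex on $\mathbb R^k$ with vertex set $\mathbb Z^k$. From now on, a *polyhedron* is a finite subcomplex of the grid of dimension at most $d$. It need not be connected or pure. A *box* is a product of $k$ closed intervals with integer endpoints, possibly of length zero. Put
$$\beta=\binom kd,\qquad \rho=\frac{d}{k-d+1}.$$

### 1.1 Problem 1: The Base

Let $N^{\rm PL}(D)$ and $N^{\rm TOP}(D)$ be the numbers of PL homeomorphism types and of homeomorphism types of polyhedra of Euclidean diameter at most $D$. Let $\omega(D)$ be the volume of a ball of diameter $D$ in $\mathbb R^k$.

**Theorem 1.1** *There are constants $0<h^{\rm TOP}\le h^{\rm PL}<\infty$, depending on $d$ and $k$, such that in either category*
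$$\log N(D)=(h+o(1))\,\omega(D)\qquad(D\to\infty).$$
*If $k\ge15d$, both constants lie between $(1-3\rho)\beta\log2$ and $(1-\rho)^{-1}\beta\log 2$.*

### 1.2 Problem 2: Two Notions of Type

For manifolds, the order of growth does not depend on which of the usual notions of type is used [21, Remark 1.4]. For polyhedra, we find that the base is sensitive enough to detect the failure of the Hauptvermutung.

**Theorem 1.2** *Let $k\ge15d$. Then $h^{\rm TOP}=h^{\rm PL}$ if $d\le3$, and $h^{\rm TOP}<h^{\rm PL}$ if $d\ge4$.*

In the second case, the average homeomorphism type occurs with exponentially many PL structures.

### 1.3 Problem 3: Computability

A real number is *computable* if an algorithm produces rational approximations to it of any requested accuracy.

**Theorem 1.3**

(a) *The number $h^{\rm PL}$ can be computed with an oracle for the PL homeomorphism problem for polyhedra.*

(b) *Let $k\ge15d$. There are a constant $C=C(d,k)$ and an algorithm that, given two polyhedra in a box with $V$ vertices and a rational number within $2^{-CV}$ of $h^{\rm PL}$, decides whether the polyhedra are PL homeomorphic.*

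**Theorem 1.4** *If $d=2$, then $h^{\rm PL}$ is computable. If $d\ge4$ and $k\ge15d$, then $h^{\rm PL}$ is Turing equivalent to the halting problem, and its first $t$ binary digits have Kolmogorov complexity at least $t/C-C$, for some $C=C(d,k)$. In this case $h^{\rm PL}$ and $\exp(h^{\rm PL})$ are transcendental.*

## 2 Proofs

The letter $C$ denotes positive integers that depend only on $d$ and $k$. Let $\kappa=3^k$ be the number of grid cells containing a given vertex. We write $Q=[0,L]^k$ for a positive integer $L$, and $n=(L+1)^k$ for its number of vertices. For $0\le i\le d$, the cube $Q$ has at most $\rho^i\beta n$ cells of dimension $d-i$.

Unless a category is named, one of PL and TOP is fixed, and "homeomorphism", "embedding" and "type" refer to it. Let $N[U]$ be the number of types of polyhedra contained in $U$. In both categories, a homeomorphism between the boundaries of two cubes extends over the cubes. We call this *coning*, and apply it to cells in order of increasing dimension.

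### 2.1 The Base

As in [21], we make a homeomorphism remember part of the grid. We do it with singularities.

For a polyhedron $X$, put $X_d=X$. Let $X_{j-1}$ be the set of points of $X_j$ at which $X_j$ is not a topological $j$-manifold without boundary. The local topology of a subcomplex is constant along each open cell, so by induction $X_j$ is a subcomplex of dimension at most $j$. The *$j$-strata* are the components of $X_j\setminus X_{j-1}$. They are unions of open cells, and homeomorphisms take strata to strata. If $O\subset X$ is open, then $O\cap X_j$ is determined by the topological space $O$.

By local homology,

$(*)$ a $j$-cell that is a face of at least three $(j+1)$-cells of $X_{j+1}$ lies in $X_j$.

Call a cell of $X$ *visible* if each of its faces $\tau$, including the cell itself, lies in $X_{\dim\tau}$. Every open face of a visible cell is a stratum. Indeed, an open $j$-face is open in $X_j$, misses $X_{j-1}$, and has its boundary in $X_{j-1}$.

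A *frame* is a connected polyhedron $F$ in which each cell of dimension $j<d$ is a face of at least three $(j+1)$-cells of $F$. By $(*)$ and downward induction, all cells of $F$ are visible in every polyhedron containing $F$.

**Lemma 2.1** *Let $F$ be a connected cubical complex with $f$ cells, $v$ a vertex of $F$, $Y$ a polyhedron, and $y\in Y_0$. The embeddings $F\to Y$ that take $v$ to $y$, and each open cell onto a stratum, induce at most $\kappa^f$ maps from cells to strata.*

*Proof* A point of $Y_0$ lies in the closure of at most $\kappa$ strata, and a 1-stratum has at most two endpoints. So, as we move out from $v$ along a spanning tree, each edge and vertex has at most $\kappa$ possible images. Each remaining cell has a vertex whose image is now known, and so it too has at most $\kappa$ possible images. ∎

Fix an integer $R\ge1$. In this subsection a *block* is a translate of $[0,R]^k$ by a vector in $R\mathbb Z^k$. Let $W(b)$ be the $d$-skeleton of the boundary of the block $b$. Let $a(R)$ be the number of connected polyhedra $Z$ with $W(b)\subset Z\subset b$, up to homeomorphisms that are the identity on $W(b)$.

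**Lemma 2.2** *If $U$ is a union of $m$ blocks, then*
$$\log N[U]\le m\log a(R)+CmR^{k-1}+2^{(2R+1)^k}\log(mR^k+1).$$
*If $U$ is also connected, then $\log N[U]\ge m\log a(R)-CmR^{k-1}$.*

*Proof* Let $W$ be the union of the $W(b)$ for $b\subset U$. It has at most $CmR^{k-1}$ cells.

For the upper bound, let $X\subset U$. Call a component of $X$ *floating* if it misses $W$. There are at most $mR^k$ floating components. Each lies in a block, and so has one of at most $2^{(2R+1)^k}$ types. Record the number of floating components of each type, and record the subcomplex $X\cap W$. Delete the floating components from $X\cup W$. What remains in each block is connected; record which of the $a(R)$ classes it belongs to.

If $X$ and $X'$ have the same records, there is a homeomorphism $X\cup W\to X'\cup W$ that is the identity on $W$. It takes $X$ onto $X'$. This gives the upper bound.

Now suppose that $U$ is connected. A $j$-cell of $W$ with $j<d$ is a face of at least $k-1-j\ge3$ cells of $W$ of dimension $j+1$, so $W$ is a frame. Fix representatives of the $a(R)$ classes and put one in each block. This gives $a(R)^m$ polyhedra $X$. We bound how many are homeomorphic to a given $Y\subset U$.

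For each such $X$, choose a homeomorphism $\varphi:X\to Y$ and record the images of the open cells of $W$. Since $|Y_0|\le m(R+1)^k$, Lemma 2.1 allows at most $\exp(CmR^{k-1})$ records. Next record, for each component of $Y\setminus\varphi(W)$, the block that contains its preimage. Each component has the image of some vertex $w$ of $W$ in its closure. At most $\kappa$ components do so for a given $w$, and at most $2^k$ blocks contain $w$. So there are still at most $\exp(CmR^{k-1})$ records.

If $X$ and $X'$ have the same records, then $\varphi'^{-1}\varphi$ takes $X\cap b$ onto $X'\cap b$ for every $b$, and preserves each cell of $W(b)$. By coning, its restriction to $W(b)$ extends to a self-homeomorphism of $X'\cap b$. Composing with the inverse of this extension shows that $X\cap b$ and $X'\cap b$ are in the same class. Hence $X=X'$. ∎

*Proof of Theorem 1.1* Put $\alpha(R)=R^{-k}\log a(R)$, so that $0\le\alpha(R)\le C$. For $L\ge R$, the cube $Q$ lies between cubes made of $\lfloor L/R\rfloor^k$ and $\lceil L/R\rceil^k$ blocks. By Lemma 2.2, the upper and lower limits of $L^{-k}\log N[Q]$ are both within $C/R$ of $\alpha(R)$. As $R$ is arbitrary, the limit $h$ exists, and $|h-\alpha(R)|\le C/R$. The same estimates give
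$$\bigl|L^{-k}\log N[Q]-h\bigr|\le C\Bigl(\frac1R+\frac RL+\frac{2^{(2R+1)^k}\log 2L}{L^k}\Bigr)\qquad(L\ge R).\tag{1}$$
In particular, the convergence has a computable rate.

The blocks inside the ball of diameter $D$ centered at the origin form a connected set of volume $(1+o(1))\omega(D)$. This gives $\liminf \log N(D)/\omega(D)\ge h-C/R$.

Conversely, translate a nonempty polyhedron of diameter at most $D$ so that it contains the origin, and let $U$ be the union of the blocks that it meets. There are at most $2^{(2D/R+2)^k}$ possibilities for $U$. By the isodiametric inequality, each has volume at most $\omega(D+2R\sqrt k)$. So $\limsup\log N(D)/\omega(D)\le h+C/R$. Now let $R\to\infty$.

To bound $h$ below, consider the polyhedra $X\subset Q$ in which every $(d-1)$-cell of $Q$ is a face of at least three $d$-cells. These are frames. A homeomorphism between two of them is therefore a bijection on cells, and induces an automorphism of the 1-skeleton of $Q$. There are $2^kk!$ such automorphisms, and a cell is determined by its vertices. So at most $2^kk!$ of these polyhedra have any one type.

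Each $(d-1)$-cell of $Q$ lies in at least four $d$-cells of $Q$. We may therefore delete from the $d$-skeleton the interiors of any subset of a fixed family of at least $(L/2)^k$ disjoint $d$-cells. This shows that $h>0$. Alternatively, we may fix three $d$-cells at each $(d-1)$-cell and choose the others freely. This gives
$$\log_2N[Q]\ge\beta L^k-3\rho\beta n-\log_2(2^kk!).\tag{2}$$
If $k\ge15d$, then $\rho<1$, and $Q$ has at most $\beta n/(1-\rho)$ cells of dimension at most $d$. The stated bounds on $h$ follow. ∎

### 2.2 Two Notions of Type

In this subsection $k\ge15d$, so that $\rho<1/14$. We first show that, on average, a type remembers where its singular points are.

**Lemma 2.3** *There are positive integers $\ell$ and $L_0$, depending only on $d$ and $k$, such that for $L\ge L_0$ and $0<z\le1$,*
$$\sum_{(X,S)}z^{|S|}\ge\tfrac12N[Q]\,(1+z^\ell)^{n/\ell}.$$
*The sum is over the types of pairs $(X,S)$, where $X\subset Q$ is a polyhedron and $S\subset X_0$.*

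*Proof* We separate a polyhedron into a core, for which there are few possibilities, and a labeling of the core.

A *tile* of $X$ is a $d$-stratum whose closure is the image of an embedding of $[0,1]^d$ that takes each open face onto a stratum. The interior of a visible $d$-cell is a tile. Let $\Sigma$ be the subcomplex obtained by deleting all tiles from $X$. The *core* of $X$ is the pair $(\Sigma,X_{d-1})$.

A *rim* is the image of an embedding $\partial[0,1]^d\to X_{d-1}$ that takes each open face onto a stratum. The strata of dimension less than $d$, and hence the rims, are determined by the core. Since $d\ge2$, Lemma 2.1 shows that at most $\kappa^{3^d}$ rims pass through any point of $X_0$.

Let $\lambda_X$ assign to each rim the number of tiles that it bounds. Its values lie in $\{0,\dots,\kappa\}$. A homeomorphism $X\to X'$ restricts to a homeomorphism of cores that carries $\lambda_X$ to $\lambda_{X'}$. Conversely, any such homeomorphism of cores extends over the tiles by coning.

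*Step 1: there are few cores.* Let $\sigma$ be a $d$-cell of $X$ that is not visible. Choose a face $\tau\not\subset X_{\dim\tau}$ of $\sigma$ of the largest possible dimension $j$. The $d-j$ faces of $\sigma$ of dimension $j+1$ that contain $\tau$ all lie in $X_{j+1}$. By $(*)$, at most two $(j+1)$-cells of $X_{j+1}$ contain $\tau$. So either $j=d-1$, and $\tau$ arises from at most two cells $\sigma$, or $j=d-2$, and $\tau$ determines $\sigma$.

Consequently $\Sigma$ has at most $(2\rho+\rho^2)\beta n<0.15\,\beta n$ cells of dimension $d$. The binary entropy of $0.15$ is less than $0.61$, so these cells can be chosen in at most $2^{0.61\beta n}$ ways. There are at most $\beta n/13$ open cells of smaller dimension in $Q$. Each is outside $\Sigma$, in $\Sigma\setminus X_{d-1}$, or in $X_{d-1}$. The number of cores is therefore at most
$$2^{0.61\beta n}\,3^{\beta n/13}\le2^{0.74\beta n}.$$
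On the other hand, (2) gives $N[Q]\ge2^{0.78\beta n}$ for large $L$.

*Step 2: most symmetries have many cycles.* Fix a representative $(\Sigma,X_{d-1})$ of a type of core. Let $G$ be the finite group of permutations of the strata in $X_{d-1}$ induced by the self-homeomorphisms of this pair. It acts on $X_0$ and on the rims.

Each type $T$ of polyhedron with this core determines a $G$-orbit of functions $\lambda$ from the rims to $\{0,\dots,\kappa\}$, and different types determine different orbits. Let $G_T$ be the stabilizer of a function in that orbit. It induces the same permutations of $X_0$ as the self-homeomorphisms of the corresponding polyhedron of type $T$.

Call $g\in G$ *bad* if it has fewer than $2n/\ell$ cycles on $X_0$, fixed points included. Choose one point in each of these cycles. Every cycle of $g$ on the rims contains a rim through a chosen point. So a bad $g$ fixes at most
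$$(\kappa+1)^{2\kappa^{3^d}n/\ell}$$
functions $\lambda$. Choose $\ell$ so that this is at most $2^{0.02\beta n}$.

Let $p_T$ be the proportion of bad elements in $G_T$. The orbit belonging to $T$ has $|G|/|G_T|$ elements, and badness is invariant under conjugation. Summing over the types with the given core, we get
$$\sum_Tp_T\le\frac1{|G|}\sum_{g\text{ bad}}\#\{\lambda:g\lambda=\lambda\}\le2^{0.02\beta n}.$$
By Step 1, the sum of $p_T$ over all types in $Q$ is at most $2^{0.76\beta n}$. For large $L$ this is at most $\frac12N[Q]$.

*Step 3: counting the pairs.* Since $|X_0|\le n$, an element that is not bad has at least $n/\ell$ cycles of length at most $\ell$. By Burnside's lemma, the types of pairs $(X,S)$ with $X$ of type $T$ contribute
$$\frac1{|G_T|}\sum_{g\in G_T}\ \prod_{c\text{ a cycle of }g\text{ on }X_0}(1+z^{|c|})\ \ge\ (1-p_T)(1+z^\ell)^{n/\ell}.$$
Summing over $T$ proves the lemma. ∎

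We next show that distinguishing two homeomorphic pieces always raises the growth rate.

Let $\Pi$ be a box with nonempty interior and $V$ vertices, and let $v_0$ be a vertex in $\partial\Pi$. A *plug* is a polyhedron $A\subset\Pi$ such that $A\cap\partial\Pi=\{v_0\}$, and $A$ and $A\setminus v_0$ are nonempty and connected. We regard it as pointed at $v_0$.

A *branch* of a polyhedron $X$ is a pointed polyhedron $(P,v)$ such that $v\in X_0\cap P$ and $P$ is the closure of a component of $X\setminus v$. It is an *$A$-branch* if it is homeomorphic to $(A,v_0)$. Homeomorphisms take $A$-branches to $A$-branches.

A *coloring* is a function $\chi$ from polyhedra pointed at a vertex to $\{0,1\}$ that is invariant under integer translations. Let $N_\chi[Q]$ be the number of polyhedra in $Q$, up to homeomorphisms that preserve the colors of all $A$-branches.

**Proposition 2.4** *Let $A$ and $B$ be plugs in $\Pi$ that are homeomorphic as pointed spaces. Let $\chi$ be a coloring with $\chi(A)=0$ and $\chi(B)=1$. If $L\ge L_0$ is divisible by three times each side length of $\Pi$, then*
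$$N_\chi[Q]\ge\tfrac12N[Q]\exp(\delta L^k),\qquad\text{where }\delta=2^{-CV}.$$

*Proof* Let $\Pi^+$ be the box concentric with $\Pi$ and three times as long in each direction. It has at most $6^kV$ cells. Let $F$ be the $d$-skeleton of $\Pi^+\setminus\operatorname{int}\Pi$. This is a frame with more than $V+1$ vertices, and it stays connected when any point is removed. Tile $Q$ by translates of $\Pi^+$, which we now call blocks. Write $\Pi_b$, $F_b$, $A_b$ and $v_b$ for the translates of $\Pi$, $F$, $A$ and $v_0$ in the block $b$.

For each type of pair in Lemma 2.3, choose a representative $(X,S)$ and at most $|S|$ blocks that cover $S$. In each chosen block, delete the part of $X$ in $\operatorname{int}\Pi_b$ and add $F_b\cup A_b$. Call the result $Y$. The inserted plugs form a set $J$ of $A$-branches of $Y$. Let $\mathcal M$ be the set of types of the pairs $(Y,J)$ obtained in this way. Here two pairs have the same type if a homeomorphism carries one unordered set of branches to the other. We prove that
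$$\tfrac12N[Q]\exp(\delta L^k)\le|\mathcal M|\le N_\chi[Q].$$

*Step 1: the first inequality.* Fix a representative $(Y^*,J^*)$ of a member of $\mathcal M$. For each $(X,S)$ that leads to it, choose a homeomorphism $\varphi:(Y,J)\to(Y^*,J^*)$. Each member of $J^*$ is the image of a plug $A_b$. For that member, identify $b$ with $\Pi^+$ by translation, and record the images of the open cells of $F_b$, the subcomplex $X\cap b$, and the set $S\cap b$. By Lemma 2.1, there are at most $\Lambda^{|J^*|}$ possible records, where $\Lambda=(4\kappa)^{6^kV}$.

Suppose that $(X,S)$ and $(X',S')$ have the same records. Then $\psi=\varphi'^{-1}\varphi$ determines a bijection $b\mapsto b'$ between their chosen blocks. It takes $A_b$ onto $A_{b'}$, and each cell of $F_b$ onto its translate in $F_{b'}$. Moreover, $X'\cap b'$ is the translate of $X\cap b$, and nothing was changed outside the chosen blocks. So $\psi$ restricts to a homeomorphism
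$$X\setminus\bigcup\operatorname{int}\Pi_b\longrightarrow X'\setminus\bigcup\operatorname{int}\Pi_{b'}.$$
Extend it by coning, sending each remaining cell to its translate. The result is a homeomorphism $(X,S)\to(X',S')$.

So at most $\Lambda^{|J^*|}$ types of pairs lead to $(Y^*,J^*)$, and all of them have $|S|\ge|J^*|$. By Lemma 2.3,
$$|\mathcal M|\ge\sum_{(X,S)}\Lambda^{-|S|}\ge\tfrac12N[Q]\,(1+\Lambda^{-\ell})^{n/\ell}.$$
Finally, $\ell^{-1}\log(1+\Lambda^{-\ell})\ge2^{-CV}$ for a suitable $C$.

*Step 2: the other branches avoid the plugs.* Let $(Y,J)$ be one of the pairs constructed above. Let $A_b\in J$, and put $O=A_b\setminus v_b$. This is a component of $Y\setminus v_b$. We claim that an $A$-branch $(P,v)$ of $Y$ that meets $O$ is equal to $(A_b,v_b)$.

The open sets $O$ and $P\setminus v$ meet. They are homeomorphic, so they contain the same number of points of $Y_0$, and that number is less than $V$. If $v_b\in P\setminus v$, then $P\setminus v$ contains the connected set $F_b\setminus v$, which has more than $V$ points of $Y_0$. Hence $v_b\notin P\setminus v$, and therefore $P\setminus v\subset O$. If $v$ were in $O$, then $O$ would contain more points of $Y_0$ than $P\setminus v$ does. So $v=v_b$, and the claim follows.

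*Step 3: the second inequality.* For $\mu\in\mathcal M$ and a polyhedron $X\subset Q$, let $f_\mu(X)$ be the number of sets $J'$ of $A$-branches of $X$, all of color 1, such that $(X,J')$ has type $\mu$. The function $f_\mu$ is constant on each of the $N_\chi[Q]$ classes. It therefore suffices to show that the $f_\mu$ are linearly independent over $\mathbb Q$.

Suppose that $\sum c_\nu f_\nu=0$ is a nontrivial relation. Among the types with nonzero coefficient, choose $\mu$ with the largest number of marked branches. Represent it by one of our pairs $(Y,J)$.

For $I\subset J$, form $Y_I$ by replacing the plugs in $I$ with the corresponding translates of $B$. There is a homeomorphism $Y\to Y_I$ that is the identity off those plugs. Use it to identify the $A$-branches of $Y_I$ with those of $Y$. A member of $J$ has color 1 in $Y_I$ exactly when it belongs to $I$. By Step 2, the color of every other $A$-branch is independent of $I$.

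Now consider
$$\sum_{I\subset J}(-1)^{|J\setminus I|}f_\nu(Y_I).$$
The contributions of a set $J'$ of branches cancel in pairs unless $J'\supset J$. If $c_\nu\ne0$, then $|J'|\le|J|$, so only $J'=J$ can contribute. The sum is then 1 for $\nu=\mu$ and 0 otherwise. Hence $c_\mu=0$, which is a contradiction. ∎

To apply the proposition, we turn polyhedra into plugs. Let $M$ be a connected polyhedron, other than a point, in the box $\prod[0,s_i]$. Let $\sigma$ be a maximal cell of $M$. Put
$$\Pi=\prod[-2,2s_i+2],\qquad v_0=(-2,1,\dots,1).$$
This box has at most $5^k$ times as many vertices as the original one.

Dilate $M$ by 2. Starting from the center of $2\sigma$, increase the even coordinates by 1, one at a time. After its first point, this path lies in open cells of the doubled grid that have $2\sigma$ as a proper face, so it avoids $2M$. Continue to $(1,\dots,1)$, adjusting one coordinate after another, and then go straight to $v_0$. On this part of the path at least $k-1>d$ coordinates are odd integers, so it too avoids $2M$. Let $A(M,\sigma)$ be the union of $2M$ and an arc in this path that joins its endpoints. It is a plug.

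The arc, without its point of attachment, is the component containing $v_0$ of the set where the plug is a 1-manifold with boundary. So a pointed homeomorphism $A(M,\sigma)\to A(M',\sigma')$ gives a homeomorphism $M\to M'$.

Conversely, the interiors of the maximal cells are open and have dense union. So a homeomorphism $M\to M'$ takes some interior point of $\sigma$ to an interior point of a maximal cell $\sigma'$. After composing with homeomorphisms supported in these cells, we may assume that it takes center to center, and then it extends over the arcs. Thus
$$M\cong M'\iff A(M,\sigma)\cong A(M',\sigma')\text{ for some maximal cell }\sigma'\text{ of }M'.\tag{3}$$

*Proof of Theorem 1.2* Homeomorphic complexes of dimension at most 3 are PL homeomorphic [3]. This settles the case $d\le3$.

Let $d\ge4$. The 4-manifolds $K3\#\overline{\mathbb{CP}}{}^2$ and $3\mathbb{CP}^2\#20\overline{\mathbb{CP}}{}^2$ are homeomorphic [7] but not diffeomorphic [6]. They are not PL homeomorphic either, since the smooth and PL classifications agree in dimension 4. We realize both in the grid of $\mathbb R^{18}\subset\mathbb R^k$.

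A simplicial complex with $m$ vertices is PL homeomorphic to the cubical complex of those $x\in[0,1]^m$ whose support is a simplex and whose largest coordinate is 1 [4, Chap. 4]. The standard PL manifolds $\mathbb{CP}^2$ and $K3$ have triangulations with 9 and 17 vertices [13, 20]. So both lie in the grid of $\mathbb R^{17}$.

Place the successive summands in the levels $\mathbb R^{17}\times\{i\}$. Move each by an isometry of the grid so that one of its 4-cells lies directly above a 4-cell of the preceding summand. Use disjoint cells for the two neighbors of a summand. Replace each such pair of cells $\sigma\times\{i,i+1\}$ by $\partial\sigma\times[i,i+1]$. This forms the connected sum, and a reflection in a coordinate of $\sigma$ gives either relative orientation.

By (3), we obtain plugs $A$ and $B$ that are homeomorphic but not PL homeomorphic. Give color 1 to exactly the pointed polyhedra that are PL homeomorphic to $B$, and apply Proposition 2.4 in the category TOP. PL homeomorphisms preserve this coloring, so
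$$N^{\rm PL}[Q]\ge N_\chi[Q]\ge\tfrac12N^{\rm TOP}[Q]\exp(\delta L^k)$$
for arbitrarily large $L$. Hence $h^{\rm PL}\ge h^{\rm TOP}+\delta$. ∎

### 2.3 Computability

The category is now PL, and $h=h^{\rm PL}$. The finitely many integer constants above may be built into our algorithms.

*Proof of Theorem 1.3* (a) With the oracle we can compute $N[Q]$ for every $L$. Then (1) gives $h$ to any accuracy.

(b) By matching components and using (3), it suffices to decide whether two plugs $A$ and $B$ in a common box are homeomorphic as pointed spaces. Let $\delta$ be the number that Proposition 2.4 assigns to this box. If the constant in the theorem is large enough, the given rational number $q$ satisfies $|q-h|<\delta/8$. Using (1), compute an $L$ allowed by Proposition 2.4 such that
$$\bigl|L^{-k}\log N[Q]-h\bigr|<\delta/8\qquad\text{and}\qquad\delta L^k/8>\log2.$$

PL homeomorphic simplicial complexes are related by finitely many stellar moves and an isomorphism (the Alexander–Newman theorem; see [14]). We can therefore enumerate PL homeomorphisms between polyhedra in $Q$, each given by rational data, so that every homeomorphic pair eventually appears. Run the enumeration until the equivalence relation generated so far has fewer than $\exp((q+\delta/4)L^k)$ classes. This happens, because $N[Q]$ is less than that number. Let $\Phi$ be the resulting finite list of homeomorphisms.

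Let $\equiv$ be the equivalence relation on polyhedra pointed at a vertex that is generated by integer translations and by the relations
$$(P,v)\equiv(\varphi(P),\varphi(v)).$$
Here $\varphi\in\Phi$, the polyhedron $P$ lies in the domain of $\varphi$, and the right side is required to be a polyhedron pointed at a vertex. These finitely many relations can be listed, so $\equiv$ is decidable. The algorithm answers "yes" exactly when $A\equiv B$.

A positive answer is clearly correct. Suppose that $A\not\equiv B$, although $A$ and $B$ are homeomorphic. Let $\chi$ be the indicator function of the $\equiv$-class of $B$. Every $\varphi\in\Phi$ preserves the colors of branches, so
$$N_\chi[Q]<\exp((q+\delta/4)L^k)<\exp((h+3\delta/8)L^k).$$
But Proposition 2.4 gives
$$N_\chi[Q]\ge\tfrac12N[Q]\exp(\delta L^k)>\exp((h+3\delta/4)L^k).$$
This contradiction shows that a negative answer is also correct. ∎

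For Theorem 1.4 we need Markov's manifolds to lie in the grid, in boxes of linear volume. Fix an optimal universal Turing machine, and write $|p|$ for the length of a program $p$.

**Lemma 2.5** *Let $d\ge4$. From $p$ one can compute two polyhedra, in a box with $O(|p|+1)$ vertices, that are PL homeomorphic exactly when $p$ halts.*

*Proof* The Novikov–Boone construction gives a fixed finitely presented group and a computable word $w_p$, of length $O(|p|+1)$, that is trivial exactly when $p$ halts [19, Chap. 12]. The Adian–Rabin construction, in the form of [16, Sect. 3], adds a fixed number of generators and relators, in which $w_p$ occurs a bounded number of times. The result presents a group $G_p$ that is trivial exactly when $p$ halts. It has $g$ generators and $m$ relators, with $g$ and $m$ fixed, and the relators have length $O(|p|+1)$.

Let $\Gamma$ be the 1-skeleton of $[0,g]\times[0,1]$. Its fundamental group is free of rank $g$. Represent the relators by nonconstant edge loops at the origin, of length at most $T=O(|p|+1)$. Put
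$$E=\Gamma\times[0,T]\times[1,2m]\subset\mathbb R^4.$$
Lift the $i$th loop to a simple closed curve $\gamma_i\subset E$, as follows. Keeping the last coordinate equal to $2i-1$, alternate unit steps along $[0,T]$ with the steps of the loop. Then return above the origin of $\Gamma$, with last coordinate $2i$.

The curves $\gamma_i$ lie in the disjoint boxes $H_i=[0,g]\times[0,1]\times[0,T]\times[2i-1,2i]$. Let $P$ be the 2-skeleton of
$$(E\times\{0\})\cup\bigcup_i(\gamma_i\times[0,1])\cup\bigcup_i(H_i\times\{1\})\subset\mathbb R^5.$$
By van Kampen's theorem, $\pi_1P=G_p$.

Suppose that $P$ has $e$ squares, and $r$ edges outside a spanning tree. Both numbers are $O(|p|+1)$. A *string* of spheres is a row of disjoint boundaries of unit 3-cubes, each joined to the next by an edge. Form $P^+$ by joining a string of $r$ spheres to $P$ with an edge, in the direction of $[0,T]$. Let $P'$ be a string of $e$ spheres in the same direction.

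The closed $\ell^\infty$-neighborhoods of $P^+$ and $P'$ of radius $1/3$ in $\mathbb R^5$ are PL 5-manifolds, with one $j$-handle for each $j$-cell. Let $M$ and $M'$ be their boundaries, dilated by 3. These are 4-dimensional polyhedra in a box with $O(|p|+1)$ vertices. We have $M'\cong\#_e(S^2\times S^2)$. All handles have index at most 2, so $\pi_1M=G_p$. Hence $M\not\cong M'$ if $G_p\neq1$.

If $G_p=1$, we follow Markov's argument (see [9, Lemma 3.1]). The neighborhood of $P$ has a decomposition with one 0-handle, $r$ 1-handles and $e$ 2-handles. Its boundary is a simply connected 4-manifold, and the string adds $r$ further 2-handles. Homotopic systems of disjoint circles in a 4-manifold are isotopic, so these further handles can be moved to cancel the 1-handles. What remains is a 5-ball with $e$ 2-handles, which is a boundary connected sum of $e$ disk bundles over $S^2$. The bundles are trivial, because the manifold lies in $\mathbb R^5$. So $M\cong\#_e(S^2\times S^2)$. ∎

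*Proof of Theorem 1.4* Homeomorphism of 2-complexes is decidable [18, 21] and coincides with PL homeomorphism. The case $d=2$ therefore follows from Theorem 1.3(a).

Let $d\ge4$ and $k\ge15d$. PL homeomorphic pairs can be enumerated, so the halting problem computes $h$, by Theorem 1.3(a). Conversely, by Theorem 1.3(b) and Lemma 2.5, the first $t$ binary digits of $h$ decide the halting of all programs of length at most $t/C-1$.

From these digits we can then compute the first string that no such program outputs. This string has Kolmogorov complexity greater than $t/C-1$. Up to an additive constant, the same bound holds for the digits. Finally, real algebraic numbers and the logarithms of positive algebraic numbers are computable, so neither $h$ nor $e^h$ is algebraic. ∎

## 3 Remarks

In items (1) and (2), we assume that $d\ge4$ and $k\ge15d$.

(1) The estimates in Sect. 2.1 are all effective. Consequently no algorithm, given $\varepsilon$ and $D$, returns the description complexity $\log N^{\rm PL}(D)$ to within $\varepsilon D^k$. Undecidability thus affects its leading term. Coarse estimates are still available: for fixed $d$, Theorem 1.1 determines $h^{\rm PL}$ up to a factor that tends to 1 as $k\to\infty$.

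(2) Enumerating homeomorphisms and using the error bound of Sect. 2.1 gives a computable sequence that decreases to $h^{\rm PL}$. It is the lower bounds that cannot be improved indefinitely. For every sound, computably axiomatized theory there is an $\varepsilon>0$ such that the theory proves no rational lower bound above $h^{\rm PL}-\varepsilon$. Otherwise a search through its proofs would compute $h^{\rm PL}$.

(3) For $d=3$ and $k\ge45$, Theorem 1.3 says that the base is computable exactly when the homeomorphism problem for these polyhedra is decidable. We do not settle that problem here. Nor do we prove that $h^{\rm TOP}$ is uncomputable for $d\ge4$, because our algorithm uses an enumeration of explicit PL homeomorphisms.

(4) The hypothesis $k\ge15d$ serves to make cores much less numerous than types in Lemma 2.3, and to leave room for the examples in Theorem 1.2. We have not tried to optimize the constant 15.

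(5) Our results do not cover the smooth manifolds of reach 1, or the homotopy types, counted in [21]. The proof needs a way to clear out a block at bounded cost, and it needs singular strata to make positions intrinsic. A lower bound on reach obstructs the first, and neither setting provides the second. It would be interesting to know whether the base exists, and is uncomputable, in those settings as well.

## References

1. R.P. Anstee, L. Rónyai, A. Sali, Shattering news, *Graphs Combin.* **18**, 59–73 (2002).
2. B. Bollobás, A.J. Radcliffe, Defect Sauer results, *J. Combin. Theory Ser. A* **72**, 189–208 (1995).
3. E.M. Brown, The Hauptvermutung for 3-complexes, *Trans. Am. Math. Soc.* **144**, 173–196 (1969).
4. V.M. Buchstaber, T.E. Panov, *Torus Actions and Their Applications in Topology and Combinatorics* (Am. Math. Soc., Providence, 2002).
5. G.J. Chaitin, A theory of program size formally identical to information theory, *J. ACM* **22**, 329–340 (1975).
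6. S.K. Donaldson, Polynomial invariants for smooth four-manifolds, *Topology* **29**, 257–315 (1990).
7. M.H. Freedman, The topology of four-dimensional manifolds, *J. Differ. Geom.* **17**, 357–453 (1982).
8. R. Geroch, J.B. Hartle, Computability and physical theories, *Found. Phys.* **16**, 533–550 (1986).
9. C.McA. Gordon, On the homeomorphism problem for 4-manifolds. arXiv:2106.06006 (2021).
10. M. Hochman, T. Meyerovitch, A characterization of the entropies of multidimensional shifts of finite type, *Ann. Math.* **171**, 2011–2038 (2010).
11. M. Kegel, S.Y. Li, Q. Ren, Small undecidable groups and unrecognizable 4-manifolds. arXiv:2609.10461 (2026).
12. H. Kesten, On the number of self-avoiding walks, *J. Math. Phys.* **4**, 960–969 (1963).
13. W. Kühnel, T.F. Banchoff, The 9-vertex complex projective plane, *Math. Intell.* **5**(3), 11–22 (1983).
14. W.B.R. Lickorish, Simplicial moves on complexes and manifolds, *Geom. Topol. Monogr.* **2**, 299–320 (1999).
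15. A.A. Markov, Insolubility of the problem of homeomorphy, in *Proc. Internat. Congress Math. 1958* (Cambridge University Press, New York, 1960), pp. 300–306.
16. C.F. Miller III, Decision problems for groups: survey and reflections, in *Algorithms and Classification in Combinatorial Group Theory* (Springer, New York, 1992), pp. 1–59.
17. A. Nabutovsky, R. Ben-Av, Noncomputability arising in dynamical triangulation model of four-dimensional quantum gravity, *Commun. Math. Phys.* **157**, 93–98 (1993).
18. C. Ó Dúnlaing, C. Watt, D. Wilkins, Homeomorphism of 2-complexes is equivalent to graph isomorphism, *Int. J. Comput. Geom. Appl.* **10**, 453–476 (2000).
19. J.J. Rotman, *An Introduction to the Theory of Groups*, 4th edn. (Springer, New York, 1995).
20. J. Spreer, W. Kühnel, Combinatorial properties of the K3 surface: simplicial blowups and slicings, *Exp. Math.* **20**, 201–216 (2011).
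21. S. Weinberger, The complexity of some topological inference problems, *Found. Comput. Math.* (2013). DOI 10.1007/s10208-013-9152-1.
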